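\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathbb{P}_m}
\newcommand{\por}{\psi_{\mathrm{or}}}
\newcommand{\ph}{\widehat\psi}
\newcommand{\mh}{\widehat\mu}
\newcommand{\Kcl}{K_{\mathrm{cl}}}
\newcommand{\Krec}{K_{\mathrm{rec}}}
\newcommand{\eps}{\epsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\Def}{def}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The second-order cost of learning treatment contrasts in stratified cluster surveys}
\author{Claude}
\date{Autonomous unpublished manuscript}

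\begin{document}
\maketitle

\begin{abstract}
\noindent Under rate conditions, cross-fitting lets a survey estimator of a treatment contrast match, to first
order, an oracle that knows the outcome regression and the propensity score. We determine the smallest worst-case
mean squared error that must be added to the oracle's. We sample $m$ clusters of bounded size without replacement,
at a common fraction $f\in[0,1]$ in all strata, with arbitrary dependence inside clusters. The $d$ covariates have a
density bounded above and below, and the two nuisance functions have H\"older--Zygmund smoothness $\alpha d$ and
$\beta d$, where $\alpha+\beta>1/2$. Put $\gamma=\min(\alpha,\beta)$. Strata must exceed a fixed size, and their
number must be bounded if $\gamma>1/2$. The minimax excess risk for the finite-population contrast then has exact
order $K/m^2$, where
\[
K=m^{2/(1+2\alpha+2\beta)}+m^{1/(1+2\gamma)}+\{(1-f)m\}^{(1-2\gamma)/(1-\gamma)}\,1\{\gamma\le1/4\}
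\]
and the last term gains a factor $\log m$ at $\gamma=1/4$. That term already appears with clusters of two units. We
next consider the usual practice of letting cluster labels enter the point estimate only through one split into a
fixed number of folds. At fixed $f<1$, every such estimator misses the optimal excess risk by a power of $m$
whenever $\max(\alpha,\beta)>1/2$, whatever its learners. The optimal estimator uses the labels to shift the nuisance
fits. Finally, we find how many clusters must stay unsampled for the finite-population-corrected risk to be
attainable.
\end{abstract}

\noindent\textit{Keywords:} Cluster sampling; Cross-fitting; Deficiency; Double machine learning; Finite population;
Second-order minimax risk.

\section{Introduction}\label{sec:intro}

\paragraph{Survey setting and inferential target.}
An augmented inverse-probability-weighted (AIPW) estimate of a treatment contrast depends on an outcome regression
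and a propensity score. \citet{Karim2026} showed that in a stratified multistage survey both can be learned at no
first-order cost, if they converge fast enough and the folds of double machine learning \citep{Chernozhukov2018} keep
clusters whole. The target there, and here, is the population average $\Psi_N$ of the AIPW score at the true nuisance
functions.

That paper leaves three matters unsettled. It does not ask whether another estimator could do better. It does not
say when the first-order approximation becomes accurate, and its simulations found appreciable remainders with
thousands of clusters. It also keeps the sampling fraction away from one, although some of the facility surveys that
motivate it aim at a census. One question underlies all three: how much accuracy must a cluster survey give up because
the nuisance functions are unknown?

\paragraph{Related work.}
The theory of machine learning in surveys is first-order \citep{An2026,ChibaMorikawa2026,Karim2026}. \citet{LiWu2026}
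study the variance that remainders add for given estimators, including under clustering. Expressing a second-order
loss as a number of observations goes back to \citet{HodgesLehmann1970}. Second-order minimax results exist for
partially linear and shift models \citep{GolubevHardle2002,Dalalyan2006} and for randomized experiments
\citep{Sudijono2026}.

The closest work concerns independent observations. \citet{NeweyRobins2018} fit the two nuisance functions on
separate folds and propose a candidate for the fastest remainder rate, which corresponds to the first two terms of
$K$. \citet{Mukherjee2017} remove the bias of an inverted Gram matrix by a series expansion, and \citet{Robins2009}
use mixtures to show that root-$m$ estimation needs $\alpha+\beta\ge1/2$. We use all three ideas. Choosing a nuisance
fit to lower the variance of the final estimate is due to \citet{RubinvanderLaan2008}. The exponent of our third term
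also occurs in a lower bound for misspecified regression \citep[Theorem~7]{Rakhlin2017}.

\paragraph{Contribution and scope.}
A small remainder does not give a small excess risk in a cluster sample. The excess also contains the covariance
between the remainder and the leading term. For independent units with a binary outcome, this covariance can be made
quadratic in the nuisance approximation error. Under clustering it is linear in that error, with a coefficient that
depends on within-cluster covariances. Nothing forces those covariances to be smooth.

Theorem~\ref{thm:main} shows how much of this linear term can be removed. It gives the exact order of the minimax
excess risk, uniformly from $f=0$ to a census. At first order, bounded clusters only multiply the variance by a design
effect. At second order they can change the exponent. Theorem~\ref{thm:rec} shows that estimators that see only the
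pooled records of each fold have a strictly worse exponent when $\max(\alpha,\beta)>1/2$ and $f<1$ is fixed. This
covers any method devised for independent data and run on whole-cluster folds. Both theorems concern risk under the
joint model--design law, with known smoothness and the conditions of Section~\ref{sec:setup}.

\paragraph{Practical implications.}
Cluster labels are ordinarily kept for the folds and the standard error. Our results give a worst-case reason to use
them in fitting as well. They also show that part of the cost of learning receives no finite-population correction.
Section~\ref{sec:setup} sets up the problem, Section~\ref{sec:main} states the results and Section~\ref{sec:disc}
discusses their limits. The supplement (S1) contains all proofs.

\section{Framework, target, and estimator}\label{sec:setup}

\paragraph{Population generation.}
A unit is $O=(C,A,Y)\in[0,1]^d\times\{0,1\}\times[0,1]$. We identify a cluster with the measure $Z$ that puts each
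unit's weight on that unit, so that $ZF$ is the cluster total of a function $F$. Ordinary cluster sampling has all
weights equal to one.

\begin{assumption}[Clusters]\label{cond:cl}
Clusters are independent, and those in stratum $h$ have a common law $P_h$. A cluster has at most $\bar n$ units,
whose observed positive weights sum to a number in $[1,\bar n]$. Here $\bar n\ge2$ is fixed.
\end{assumption}

\paragraph{Sample selection.}
We draw $m_h=fM_h$ of the $M_h$ clusters of stratum $h$ by simple random sampling without replacement and observe
them fully. Write $m=\sum_hm_h$, $M=\sum_hM_h$, $\rho_h=m_h/m$ and
\[
\eps=1-f .
\]
Let $\mh$ and $\mu_N$ be the averages of $Z$ over the sample and the population, and let $\mu=\sum_h\rho_h\E_hZ$. The
unit law is $P_0=\mu/\mu1$. The case $f=0$ means an infinite population, with $\mu_N=\mu$.

\paragraph{Target and loss.}
Let $Q_0(A,C)$ and $g_0(C)$ be the outcome regression and propensity score under $P_0$, and let
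$H_0=A/g_0-(1-A)/(1-g_0)$. With $\Delta Q=Q(1,C)-Q(0,C)$, put
\[
\varphi(Q,H)=\Delta Q+H(Y-Q),\qquad \varphi_0=\varphi(Q_0,H_0).
\]
The super-population contrast, the finite-population contrast and the oracle estimator are
\[
\Psi=\mu\varphi_0/\mu1,\qquad \Psi_N=\mu_N\varphi_0/\mu_N1,\qquad \por=\mh\varphi_0/\mh1 .
\]
Thus $\Psi_N=\Psi$ at $f=0$ and $\Psi_N=\por$ at $f=1$. The \emph{deficiency} of an estimator is its scaled
worst-case excess risk,
\[
\Def(\ph)=m^2\sup_P\big\{\E(\ph-\Psi_N)^2-\E(\por-\Psi_N)^2\big\}.
\]
The supremum is over all $P=(P_h)$ satisfying Conditions~\ref{cond:cl} and~\ref{cond:sm}. Adding $K\ll m$ clusters
lowers a variance of order $1/m$ by order $K/m^2$, so the deficiency is measured in clusters.

\paragraph{Regularity conditions.}
The H\"older--Zygmund norm of order $r$ is the supremum norm plus
$\sup_z|z|^{-r}\|\nabla_z^{\lfloor r\rfloor+1}F\|_\infty$, where $\nabla_z$ is the difference with step $z$. For
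noninteger $r$ it is equivalent to the H\"older norm.

\begin{assumption}[Positivity and smoothness]\label{cond:sm}
Fix $0<\delta\le1/4$, $\bar L\ge2$, and $\alpha,\beta>0$ with $\alpha+\beta>1/2$. Under $P_0$ the density of $C$ lies
in $[\delta,1/\delta]$, and $\delta\le g_0\le1-\delta$. The norm of order $\alpha d$ of $g_0$, and the norm of order
$\beta d$ of each $Q_0(a,\cdot)$, are at most $\bar L$. We write $\gamma=\min(\alpha,\beta)$.
\end{assumption}

\begin{assumption}[Strata]\label{cond:str}
Every $m_h\ge m_0$, where $m_0=m_0(\alpha,\beta)$ is defined below. If $\gamma>1/2$, the number of strata is bounded.
\end{assumption}

No smoothness is required of the covariate density, the individual stratum laws or the within-cluster dependence.
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, the number of folds and the constants in the
conditions. In particular they do not depend on $f$. All statements are for sufficiently large $m$. Put
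\[
K_0=m^{2/(1+2\alpha+2\beta)}+m^{1/(1+2\gamma)} .
\]

\paragraph{Estimator.}
A \emph{level} is a number $j\in\{1,2^d,2^{2d},\dots\}$, and sums over $j$ run over levels. Level $j$ divides
$[0,1]^d$ into $j$ equal cubes. Let $\cS_j$ contain the functions of $x=(a,c)$ that, for each $a$ and on each cube,
are polynomials of degree at most $d\max(\alpha,\beta)$. Let $dx$ be counting measure times Lebesgue measure.

The estimator uses a level $k$ with $K_0\le k\lesssim K_0+m^{1/(1+\gamma)}$, the smallest one unless we say
otherwise. Then
\begin{equation}\label{eq:k}
k^{-2\gamma}\le k/m,\qquad k^{-\alpha-\beta}\le\sqrt k/m .
\end{equation}
Since $k/m$ is at most a negative power of $m$, a fixed integer $J$ gives $(k/m)^J\lesssim m^{-2}$ for all such $k$.
Set $m_0=2J+8$. For a cube $I$ of level $k$, let the vector $\phi_I$ be a basis of the functions in $\cS_k$ supported
on $I$, scaled so that $k\int\phi_I\phi_I^\top dx=\mathrm{Id}$. Its entries are uniformly bounded.

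\begin{enumerate}[leftmargin=*,label=\textbf{\arabic*.},itemsep=1pt]
\item \textbf{Split.} Form $V=m_0$ disjoint folds, each with $n_h=\lfloor m_h/V\rfloor$ clusters from stratum $h$. Let
$\mh_v=\sum_h(\rho_h/n_h)\sum Z$, where the inner sum is over the clusters of stratum $h$ in fold $v$.
\item \textbf{Offset.} From five folds compute two functions $s$ and $t$ of $x$, as described below.
\item \textbf{Fit.} On a new fold, clip the eigenvalues of $k\mh_v(\phi_I\phi_I^\top)$ to
$[\delta^2,\bar n/\delta]$ and let $B_I$ be the inverse. Start from $F=s$ and apply
\[
F\leftarrow F+k\sum_I\phi_I^\top B_I\,\mh_v\{\phi_I(Y-F)\}
\]
once on each of $J$ new folds. The result is $\widehat Q$. Obtain $\widehat H$ in the same way from $J+1$ other
folds, starting from $t$ and replacing $\phi_IY$ by $\Delta\phi_I$.
\item \textbf{Estimate.} On the remaining fold, numbered $0$, compute $\mh_0\varphi(\widehat Q,\widehat H)/\mh1$.
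Average over all fold assignments and over any randomization in Step~2.
\end{enumerate}

The offsets act on the covariance discussed in Section~\ref{sec:intro}. They contain only components finer than level
$k$, which Step~3 does not fit. For $\gamma\le1/2$, the rougher nuisance function is moved a short step against the
estimated gradient of the between-cluster variance (Section~\ref{S:rough}). For $\gamma>1/2$, the offsets come from a
minimax argument (Section~\ref{S:smooth}).

\section{Main results}\label{sec:main}

\begin{theorem}[Minimax cost of learning]\label{thm:main}
Under Conditions~\ref{cond:cl}--\ref{cond:str}, uniformly in $f\in[0,1]$,
\[
\inf_{\ph}\Def(\ph)\asymp K_0+\Kcl,\qquad
\Kcl=\begin{cases}(\eps m)^{(1-2\gamma)/(1-\gamma)},&\gamma<1/4,\\
(\eps m)^{2/3}\log m,&\gamma=1/4,\\ 0,&\gamma>1/4.\end{cases}
\]
The infimum is over all estimators, and the estimator of Section~\ref{sec:setup} attains this order. The lower bound
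does not need Condition~\ref{cond:str}. It holds already for identical strata, binary outcomes and unweighted clusters
of at most two units.
\end{theorem}

\noindent\textit{Proof.} Sections~\ref{S:lem}--\ref{S:smooth} give the upper bound and
Sections~\ref{S:frame}--\ref{S:cl} the lower bound.

\medskip
Now fix $V$ with $V\mid m_h$, and fix one partition of the sampled clusters into $V$ folds, balanced within strata
and independent of the data. Call an estimator \emph{record-level} if it is a function of $\mh_1,\dots,\mh_V$. It sees
every record, with its weight and fold, but no cluster or stratum identifier. The cross-fitted AIPW and targeted
estimators of \citet{Karim2026} are record-level whenever their learners treat the training records as an unordered
set without these identifiers.

\begin{theorem}[Cost of using clusters only to form folds]\label{thm:rec}
Under Conditions~\ref{cond:cl} and~\ref{cond:sm}, uniformly in $f\in[0,1]$, every record-level estimator satisfies
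\[
\Def(\ph)\gtrsim K_0+\Krec,\qquad
\Krec=\min\big\{(\eps m)^{1/(1+\gamma)},\,(\eps^2m^3)^{1/(2+4\gamma)}\big\}.
\]
If $\gamma\le1$ and $V\ge m_0$, a record-level estimator attains this order.

Suppose that Condition~\ref{cond:str} also holds, $V\ge m_0$ and $f<1$ is fixed. Then a record-level estimator can
attain the order in Theorem~\ref{thm:main} if and only if $\max(\alpha,\beta)\le1/2$. Otherwise each of them loses a
positive power of $m$.
\end{theorem}

\noindent\textit{Proof.} See Sections~\ref{S:rec} and~\ref{S:end}.

\medskip
\noindent\emph{What this means for an analyst.} Rate-optimal learners have errors $m^{-\alpha/(1+2\alpha)}$ and
$m^{-\beta/(1+2\beta)}$. They meet the product-rate condition of double machine learning when $\alpha\beta>1/4$, which
implies $\max(\alpha,\beta)>1/2$. Throughout that range, then, the usual procedure is suboptimal at second order.
Tuning, undersmoothing, targeting and higher-order bias correction cannot repair this while the estimator stays
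record-level.

The first corollary provides the comparison without clusters.

\begin{corollary}[Independent units]\label{cor:iid}
Restrict the model to one stratum, single unweighted units and a binary outcome, and suppose $\beta<\alpha+1/2$. The
minimax deficiency then has order $K_0$ for every $f$. A record-level estimator attains it when $V\ge m_0$.
\end{corollary}

Table~\ref{tab:exp} compares the three orders. In its last row they are all different.

\begin{table}[ht]
\centering
\caption{Exact order of the minimax deficiency at fixed $f<1$, for one stratum and a binary outcome.}\label{tab:exp}
\begin{tabular}{@{}lccc@{}}
\toprule
$(\alpha,\beta)$ & independent units & clusters, all estimators & clusters, record-level\\
\midrule
$(1,1)$ & $m^{2/5}$ & $m^{2/5}$ & $m^{1/2}$\\
$(1,1/3)$ & $m^{3/5}$ & $m^{3/5}$ & $m^{3/4}$\\
$(1,1/10)$ & $m^{5/6}$ & $m^{8/9}$ & $m^{10/11}$\\
\bottomrule
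\end{tabular}
\end{table}

The oracle's risk is on the scale $(1-f)/m$, which vanishes at a census. The term $K_0$ does not vanish there.

\begin{corollary}[Limit of the finite-population correction]\label{cor:fpc}
Under Conditions~\ref{cond:cl}--\ref{cond:str}, let $f<1$ vary with $m$. Some estimator has excess risk at most
$o\{(1-f)/m\}$, uniformly over the model, if and only if $(M-m)/K_0\to\infty$.
\end{corollary}

\noindent\textit{Proof.} Section~\ref{S:end} proves both corollaries.

\paragraph{Structure of the proof.}
Lemma~\ref{lem:fit} shows that Step~3 gives almost unbiased projections. Lemma~\ref{lem:risk} bounds the excess risk
in terms of the offsets, and Lemma~\ref{lem:grad} estimates the gradient from which they are built. The lower bounds
use priors under which within-cluster dependence is aligned with the fine structure of a nuisance function. The
alignment lowers the oracle's variance. An estimator can share that gain only by learning the fine structure, and it
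learns much less once the clusters have been broken up.

\section{Discussion}\label{sec:disc}

\paragraph{Main contribution.}
Under the stated conditions, Theorem~\ref{thm:main} gives the cost of unknown nuisance functions at every sampling
fraction. It also supplies an efficiency statement for $\Psi_N$: no estimator improves on the oracle throughout the
model. Theorem~\ref{thm:rec} shows that cluster labels have a value for point estimation that first-order theory does
not detect.

\paragraph{Limitations and future work.}
\emph{Design.} We assume a common sampling fraction and fully observed clusters. The upper bounds need $m_0$ clusters
per stratum and so exclude two-per-stratum designs.

\emph{Estimator.} The smoothness is taken as known and constants are not optimized. For $\gamma>1/2$ we prove that
suitable offsets exist but give no practical algorithm. We report no numerical study, and worst-case orders need not
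describe a particular survey.

\emph{Record-level estimators.} For $\gamma>1$ we prove only the lower bound in Theorem~\ref{thm:rec}. The theorem
does not cover learners that use cluster identifiers, such as random-intercept models. Nor does it cover averages over
many splits, from which the clusters can be recovered.

\section*{Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\section{Proofs}

\subsection{Notation and three lemmas}\label{S:lem}

The $x$-marginal of $\mu$ has a density $p\in[\delta^2,\bar n/\delta]$. Write $(F,F')=\int FF'dx$ and
$\langle F,F'\rangle=\int FF'p\,dx$. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are $L^2$ and $L^1$ norms, under $dx$ for
functions of $x$ and under $\mu$ for functions of $O$. For a random variable, $\|\cdot\|_2$ is the root mean square,
and $O_2(r)$ denotes a variable with $\|\cdot\|_2\lesssim r$.

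Let $\Lambda_j$ project onto $\cS_j$ under $(\cdot,\cdot)$. Put $F_j=(\Lambda_j-\Lambda_{j/2^d})F$, and let
$\mathcal E_j$ be an orthonormal basis for these components, so that $|\mathcal E_j|\lesssim j$. Let $\Pi$ project onto
$\cS_k$ under $\langle\cdot,\cdot\rangle$, and put $\Pi^\perp=\mathrm{Id}-\Pi$. These projections act cube by cube and
are uniformly bounded in supremum norm.

We use two standard facts \citep{Triebel1992}. A function with bounded norm of order $rd$, $r\le\max(\alpha,\beta)$, is
uniformly within $O(j^{-r})$ of $\cS_j$. Such norms stay bounded under products, and under reciprocals of functions
bounded away from zero. Hence $\|Q_{0,j}\|_\infty\lesssim j^{-\beta}$ and
$\|\Pi^\perp Q_0\|_\infty\lesssim k^{-\beta}$, and likewise for $H_0$ with $\alpha$.

By exchangeability we may take the sample to be the first $m_h$ clusters of each stratum, so the folds are
independent. Put
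\[
D=\varphi_0-\Psi,\qquad L=\mh D,\qquad \Gamma(F,F')=\sum_h\rho_h\Cov_h(ZF,ZF').
\]
For fixed functions, $\E\mh_vF=\mu F$. Since cluster masses are bounded,
\begin{equation}\label{eq:basic}
\begin{gathered}
\Var(\mh_vF)\lesssim\|F\|^2/m,\qquad \Cov(L,\mh_vF)=\Gamma(D,F)/m,\\
|\Gamma(F,F')|\lesssim\min\{\|F\|\|F'\|,\ \|F\|_\infty\|F'\|_1\}.
\end{gathered}
\end{equation}
Note that $\mu(\Delta e)=\langle H_0,e\rangle$. The functions $\xi_Q(e)=\Delta e-H_0e$ and $\xi_H(e)=e(Y-Q_0)$
therefore have $\mu$-integral zero. Define
\[
\ell_Q(e)=\Gamma\{D,\xi_Q(\Pi^\perp e)\},\qquad \ell_H(e)=\Gamma\{D,\xi_H(\Pi^\perp e)\},\qquad
\cB(e,e')=\langle\Pi^\perp e,\Pi^\perp e'\rangle .
\]
Each $\ell$ vanishes on $\cS_k$ and can be written $(\kappa,\cdot)$ with $\|\kappa\|\lesssim1$.

\begin{lemma}[Fits]\label{lem:fit}
Fix $s$ and let $e=\widehat Q-Q_0-\Pi^\perp(s-Q_0)\in\cS_k$. Then
\[
\E\|e\|^2\lesssim(1+\|s\|^2)k/m,\qquad \|\E e\|\lesssim(1+\|s\|)/m .
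\]
If $\|s\|_\infty\lesssim1$, then also $\sup_x\E e(x)^2\lesssim1$ and $\E\langle e,F\rangle^2\lesssim\|F\|^2/m$ for
every fixed $F$. The same holds for $\widehat H$ and $t$.
\end{lemma}

\begin{proof}
Fix a cube $I$. Put $G_I=k\mu(\phi_I\phi_I^\top)$, $\Theta=\mathrm{Id}-B_IG_I$ and
$\omega_I^2=1+k\int_Is^2dx$. The empirical Gram matrix is a sum of independent terms of size $O(k/m)$ with total
variance $O(k/m)$. Clipping does not increase its Frobenius distance from $G_I$. So $\|\Theta\|\lesssim1$, and
Rosenthal's inequality gives $\E\|\Theta\|^{2J}\lesssim(k/m)^J\lesssim m^{-2}$.

Let $F^{(l)}$ be the $l$th iterate, and write $F^{(l)}-Q_0-\Pi^\perp(s-Q_0)=\phi_I^\top e_l$ on $I$. Then
$|e_0|\lesssim\omega_I$ and
\[
e_l=\Theta e_{l-1}+B_IN_l,\qquad N_l=k(\mh_l-\mu)\{\phi_I(Y-F^{(l-1)})\}.
\]
Given the earlier folds, $N_l$ is centred and has second moment $O\{(\omega_I^2+|e_{l-1}|^2)k/m\}$. By induction
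$\E|e_l|^2\lesssim\omega_I^2$. The expansion $e_J=\Theta^Je_0+\sum_l\Theta^{J-l}B_IN_l$ now gives
$\E|e_J|^2\lesssim\omega_I^2k/m$ and $|\E e_J|\lesssim\omega_I/m$. This proves the first three claims.

For the last claim, insert the same expansion in $\langle e,F\rangle$. The terms $\Theta^Je_0$ contribute
$O_2(\|F\|/m)$. The $l$th term is $(\mh_l-\mu)\{(Y-F^{(l-1)})\sum_I\phi_I^\top z_I\}$, where $z_I$ depends on the data
only through $B_I$, and $|z_I|^2\lesssim k\int_IF^2dx$. By \eqref{eq:basic} its second moment is $O(\|F\|^2/m)$. The
proof for $\widehat H$ is identical, because $\mu(\Delta\phi_I)=\langle H_0,\phi_I\rangle$.
\end{proof}

\begin{lemma}[Excess risk]\label{lem:risk}
Suppose that one offset is uniformly bounded and the other has finite expected squared norm. Put
$\Omega=\cB(s-Q_0,t-H_0)$. The excess risk is at most
\[
\frac{2\eps}{(\mu1)^2}\left[\frac{\E\{\ell_Q(s-Q_0)+\ell_H(t-H_0)\}}m-\E(L\Omega)\right]
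+O\left(\E\Omega^2+\frac{\E\|s\|^2+\E\|t\|^2}m+\frac k{m^2}\right).
\]
\end{lemma}

\begin{proof}
Put $q=\widehat Q-Q_0$, $r=\widehat H-H_0$ and
\[
F=\varphi(\widehat Q,\widehat H)-\varphi_0=\xi_Q(q)+\xi_H(r)-qr,\qquad R=\mh_0F .
\]
The average of $\mh_0$ over fold assignments is $\mh$. Hence $\ph=\por+\bar R/\mh1$, where $\bar R$ is the average of
$R$. All masses are at least one and all centred means have fourth moments $O(m^{-2})$, so
\[
(\por-\Psi_N)/\mh1=(\mh D-\mu_ND)/(\mu1)^2+O_2(1/m).
\]
Given the sample, $\mh D-\mu_ND$ has mean $\eps L$. Also $\E(L\bar R)=\E(LR)$ and $\E\bar R^2\le\E R^2$. The excess
risk is thus at most $2\eps\E(LR)/(\mu1)^2+O(\E R^2+m^{-2})$.

Assume that $t$ is bounded; the other case is symmetric. Let $e$ and $e'$ be the errors in Lemma~\ref{lem:fit} for the
two fits. They are independent given the offsets, and both lie in $\cS_k$. Therefore
\[
R=(\mh_0-\mu)F-\Omega-\langle e,e'\rangle .
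\]
Put $\sigma^2=\E\|s\|^2+\E\|t\|^2+k/m$. Lemma~\ref{lem:fit} and \eqref{eq:k} give
$\E\|F\|^2\lesssim\E\|q\|^2+\E\|r\|^2\lesssim\sigma^2$ and $\E\langle e,e'\rangle^2\lesssim\sigma^2/m$. Hence
$\E R^2\lesssim\E\Omega^2+\sigma^2/m$.

The first term of $R$ is centred given everything outside fold $0$. By \eqref{eq:basic}, its covariance with $L$ is
\[
m^{-1}\E\Gamma(D,F)=m^{-1}\E\{\ell_Q(s-Q_0)+\ell_H(t-H_0)\}+O(\sigma^2/m).
\]
Here we used the bias bounds for $e,e'$ and $\E\|qr\|_1\lesssim\sigma^2$.

Finally, write $L=L'+L''$, where $L'$ is the centred contribution of the folds that fit $\widehat H$ in Step~3. In
$\E(L'\langle e,e'\rangle)$ we may replace $e$ by its mean given the offsets. In $\E(L''\langle e,e'\rangle)$ we may
do the same with $e'$. Both expectations are
$O\{m^{-2}\sqrt k\,(1+\E\|s\|^2)^{1/2}\}=O(\sigma^2/m)$.
\end{proof}

We next estimate $\ell\in\{\ell_Q,\ell_H\}$ from four of the offset folds. The first is a pilot fold. On each cube it
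estimates $G_I$, $k\mu(\phi_IY)$ and $k\mu(\Delta\phi_I)$. We clip the matrix as in Step~3 and project the two vectors
onto a fixed ball that contains their true values. Substitution gives estimates $\widetilde B_I$, $\widetilde Q$,
$\widetilde H$ and $\widetilde\psi$ of $G_I^{-1}$, $\Pi Q_0$, $\Pi H_0$ and $\mu(\Delta\Pi Q_0)/\mu1$. (The mass $\mu1$
is a linear function of the $G_I$.) Define $\widetilde D$ and $\widetilde\xi$ by inserting these estimates in $D$ and
$\xi$.

The second fold gives $\widehat\Pi e=k\sum_I\phi_I^\top\widetilde B_I\mh_v(\phi_Ie)$. We pair the clusters $Z,Z'$ of
the third and fourth folds within strata and set
\[
\widehat\Gamma(F,F')=\sum_h\frac{\rho_h}{2n_h}\sum_{\text{pairs in }h}(ZF-Z'F)(ZF'-Z'F'),\qquad
\widehat\ell(e)=\widehat\Gamma\{\widetilde D,\widetilde\xi(e-\widehat\Pi e)\}.
\]
This estimate uses the cluster labels.

\begin{lemma}[Gradient]\label{lem:grad}
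Let $\widetilde\ell=(\widetilde\kappa,\cdot)$ be the mean of $\widehat\ell$ given the pilot fold. For fixed $e$,
\[
\E\|\widetilde\kappa-\kappa\|^2\lesssim k/m,\qquad
\E\{\widehat\ell(e)-\widetilde\ell(e)\}^2\lesssim\|e\|^2/m,\qquad
\Var\widehat\ell(e)\lesssim\|e\|_\infty^2/m .
\]
\end{lemma}

\begin{proof}
The pilot estimates are bounded Lipschitz functions of the empirical moments. By \eqref{eq:k}, their mean squared
errors for $G_I^{-1}$, $Q_0$, $H_0$ and $\Psi$ are $O(k/m)$. We have
$\widetilde\ell(e)=\Gamma\{\widetilde D,\widetilde\xi(e-\widetilde\Pi e)\}$, where $\widetilde\Pi$ is $\widehat\Pi$ with
$\mu$ in place of $\mh_v$. Replace $\widetilde D$, $\widetilde\xi$ and $\widetilde\Pi$ in turn by their true values.
Use the $L^2$ bound on $\Gamma$ for the first replacement, and the $L^1$ bound with Cauchy--Schwarz for the other
two. Each change is at most a constant times $\|e\|$ times the $L^2$ error of the pilots. This proves the first claim.

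Given the first two folds, $\widehat\ell(e)$ has variance $O(\|e-\widehat\Pi e\|^2/m)$, and
$\E\|\widehat\Pi e\|^2\lesssim(1+k/m)\|e\|^2$. Its conditional mean depends on the second fold only through
$\mh_v(ze)$, where $z=k\sum_I\Gamma\{\widetilde D,\widetilde\xi(\phi_I)\}^\top\widetilde B_I\phi_I$ is bounded. The
second claim follows from \eqref{eq:basic}.

Replacing one pilot cluster changes the moments of $O(1)$ cubes by $O(k/m)$. It therefore changes each pilot estimate
by $O(1/m)$ in $L^1$, and $\widetilde\ell(e)$ by $O(\|e\|_\infty/m)$. The Efron--Stein inequality and the second claim
give the third.
\end{proof}

\subsection{Upper bound for $\gamma\le1/2$}\label{S:rough}

Suppose that $\gamma=\beta$; otherwise exchange the roles of $Q$ and $H$. If $\eps=0$, zero offsets suffice by
Lemma~\ref{lem:risk}. Otherwise put
\[
j_*=(\eps m)^{1/(1-\gamma)},\qquad \bar w=c_0\min\{\eps,\ \eps k^{2\alpha}/m,\ k^{1+\alpha}/m\},\qquad
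w_j=\min\{\bar w,(\eps mj^{-1-2\beta})^{1/3}\},
\]
with $c_0$ a small constant. Take
\[
t=0,\qquad s=-\sum_{k<j\le j_*}w_j\sum_{e\in\mathcal E_j}\widehat\ell_Q(e)\,e .
\]
Sums over $j$ in this subsection have the range $k<j\le j_*$. Let $\mathcal WF=\sum w_jF_j$. Since $w_j$ is
nonincreasing, summation by parts gives $\|\mathcal WF\|_\infty\lesssim\bar w\|F\|_\infty$. Put
$\mathcal A=(\kappa,\mathcal W\kappa)=\sum w_j\|\kappa_j\|^2$, where $\kappa$ represents $\ell_Q$.

Because $\beta\le1/2$, \eqref{eq:k} gives $|\ell_H(H_0)|\lesssim k^{-\alpha}\le k/m$. Cauchy--Schwarz and
Lemma~\ref{lem:grad} give
\begin{align*}
-\ell_Q(Q_0)&\le\mathcal A/4+O\big(\textstyle\sum j^{-2\beta}/w_j+j_*^{-\beta}\big),\\
\E\ell_Q(s)&=-(\kappa,\mathcal W\E\widetilde\kappa)\le-3\mathcal A/4+O(k/m),\\
\E\|s\|^2&\lesssim\bar w\mathcal A+k/m+\textstyle\sum w_j^2j/m .
\end{align*}
Next, $\Omega=\cB(Q_0,H_0)+\widehat\ell_Q(z)$ with $z=\mathcal W(p\,\Pi^\perp H_0)$. The choice of $\bar w$ ensures that
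\[
\|z\|_\infty\lesssim\bar wk^{-\alpha}\le\min(m^{-1/2},k/m),\qquad
\ell_Q(z)^2\lesssim\mathcal A\bar wk^{-2\alpha}\le c_0\eps\mathcal A/m .
\]
By Lemma~\ref{lem:grad}, $|\E(L\Omega)|\le\|L\|_2(\Var\Omega)^{1/2}\lesssim k/m^2$ and
$\E\Omega^2\lesssim k/m^2+c_0\eps\mathcal A/m$.

Insert these bounds in Lemma~\ref{lem:risk}. For small $c_0$ the total coefficient of $\mathcal A$ is negative, so
\[
\Def(\ph)\lesssim k+\sum\big(\eps mj^{-2\beta}/w_j+w_j^2j\big)+\eps mj_*^{-\beta}.
\]
The cap $\bar w$ contributes at most a constant times
\[
\eps mk^{-2\beta}/\bar w\lesssim mk^{-2\beta}+m^2k^{-2\alpha-2\beta}+m^2k^{-1-\alpha-2\beta}\lesssim k .
\]
For the last term we need $k^{2+\alpha+2\beta}\ge m^2$. This follows from the second inequality in \eqref{eq:k} if
$\alpha\le1$, and from the first if $\alpha>1\ge2\beta$. We are left with
\[
\Def(\ph)\lesssim k+(\eps m)^{2/3}\sum j^{(1-4\beta)/3}+(\eps m)^{(1-2\beta)/(1-\beta)} .
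\]
If $\beta<1/4$, the geometric sum is dominated by its top level, and the last two terms are $O(\Kcl)$. If
$\beta=1/4$, there are $O(\log m)$ equal summands. If $\beta>1/4$, the middle term is
$O(m^{2/3}k^{(1-4\beta)/3})=O(k)$, and the last is $O(k)$ because $(1-2\beta)/(1-\beta)\le1/(1+2\beta)$. \qed

\subsection{Upper bound for $\gamma>1/2$}\label{S:smooth}

Put $Q^\perp=Q_0-\Lambda_kQ_0$ and $H^\perp=H_0-\Lambda_kH_0$. Let $\mathcal K$ be the set of pairs
$(s,t)=\sum_{j>k}(s_j,t_j)$ with $\|s_j\|_\infty\le c'j^{-\beta}$ and $\|t_j\|_\infty\le c'j^{-\alpha}$, where $c'$ is
large enough that $(Q^\perp,H^\perp)\in\mathcal K$ always. This set is convex and compact in supremum norm. For offsets
in $\mathcal K$, the $O(\cdot)$ term of Lemma~\ref{lem:risk} is $O(k/m^2)$. It suffices to find a rule with
\begin{equation}\label{eq:Phi}
\Phi(P):=m^{-1}\E\{\ell_Q(s-Q^\perp)+\ell_H(t-H^\perp)\}-\E(L\Omega)\le O(k/m^2)\quad\text{for all }P .
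\end{equation}

\emph{Reduction to a prior.} The rule sees the four folds of Lemma~\ref{lem:grad}. In each stratum it also sees the
first $\nu_h$ clusters of the fifth fold, where the $\nu_h$ are independent and uniform on $\{1,\dots,n_h\}$. It sees
each cluster only through a fine finite partition of the cluster space. The statistics used below involve only levels
$j\le m$, and they are uniformly continuous in the records as long as no record changes cube. We can therefore choose
the partition so that rounding changes them by at most $1/m$, which affects none of the bounds. Call the rounded data
$\mathcal D$.

There are finitely many values of $\mathcal D$. The randomized rules with values in $\mathcal K$ thus form a compact
convex set, on which $\Phi(P)$ is affine and continuous. The minimax theorem \citep{Sion1958} allows the minimum over
rules and the supremum over finitely supported priors to be exchanged. It is enough to bound the average of $\Phi$
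under each such prior, by a rule that may depend on the prior. From now on $\E$ includes the prior, and
\[
s=\E(Q^\perp\mid\mathcal D),\qquad t=\E(H^\perp\mid\mathcal D).
\]

\emph{The linear terms.} By Lemma~\ref{lem:grad}, $\kappa_j$ has a $\mathcal D$-measurable estimate with mean squared
error $O(j/m)$; for $j>m$ the estimate zero will do. Any such estimate is orthogonal in expectation to $s-Q^\perp$.
Since $\beta>1/2$,
\[
|\E\ell_Q(s-Q^\perp)|\lesssim\sum_{j>k}(j/m)^{1/2}j^{-\beta}\lesssim(k/m)^{1/2}k^{-\beta}\le k/m .
\]
The same argument applies to $\ell_H$.

\emph{The covariance term.} Let $Z_{(h)}$ be the last cluster seen in stratum $h$, and put
$D_h=Z_{(h)}D-\E_hZD$. Let $s^h,t^h,\Omega^h$ be computed from the posterior without that cluster. Given $P$, the
clusters seen in a stratum are exchangeable, unseen clusters are independent of $\Omega$, and $D_h$ is centred and
independent of $\Omega^h$. Hence
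\begin{equation}\label{eq:exch}
\E(L\Omega)=m^{-1}\sum_h\E\{(4n_h+\nu_h)D_h(\Omega-\Omega^h)\}.
\end{equation}
With $\dot s=s-s^h$ and $\dot t=t-t^h$,
\[
\Omega-\Omega^h=\cB(\dot s,t-H^\perp)+\cB(s-Q^\perp,\dot t)-\cB(\dot s,\dot t).
\]
Successive posterior means have orthogonal increments, and $\nu_h$ selects one of $n_h\asymp m_h$ increments. So
$\E\|\dot s_j\|^2\lesssim j^{-2\beta}/m_h$ and $\E\|\dot t_j\|^2\lesssim j^{-2\alpha}/m_h$. The third term therefore
contributes $O(k^{-\alpha-\beta})$ to a summand of \eqref{eq:exch}. The first two are symmetric, and we treat the
first by making two replacements.

First, replace $D_h$ by $\widehat D_h$, defined as $Z_{(h)}\widetilde D$ minus the mean of $Z\widetilde D$ over stratum
$h$ in the second fold. This variable is bounded. Since $\E_hZ\le\mu/\rho_h$, we have
$\E(\widehat D_h-D_h)^2\lesssim k/m_h$. The summand changes by
\[
O\{m_h(k/m_h)^{1/2}m_h^{-1/2}k^{-\beta}k^{-\alpha}\}=O(k^{1/2-\alpha-\beta}).
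\]

Second, replace $\cB$ by the form $\cB'$ of a conditionally independent posterior draw $P'$, which has density $p'$
and projection $\Pi'$. Orthogonality gives
\[
(\cB-\cB')(e,e')=\int(p-p')(\Pi^\perp e)(\Pi'^\perp e')\,dx .
\]
For $e,e'\in\cS_j$ this is $O(\|\Lambda_j^+(p-p')\|\|e\|\|e'\|_\infty)$, where $\Lambda_j^+$ projects onto piecewise
polynomials of twice the degree. The function $\Lambda_j^+p$ can be estimated with mean squared error $O(j/m)$, from
one fold if $j\le m$ and by zero otherwise. As $(P,\mathcal D)$ and $(P',\mathcal D)$ have the same law,
$\E\|\Lambda_j^+(p-p')\|^2\lesssim j/m$. The summand changes by at most a constant times
\[
m_h\sum_{j,j'>k}\{\max(j,j')/m\}^{1/2}m_h^{-1/2}j^{-\beta}j'^{-\alpha}\lesssim k^{1/2-\alpha-\beta}.
\]
After both replacements the expectation is zero, because $\E(t-H^\perp\mid\mathcal D,P')=0$.

The number of strata is bounded, so $|\E(L\Omega)|\lesssim k^{1/2-\alpha-\beta}/m\le k/m^2$. This proves
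\eqref{eq:Phi}. \qed

\subsection{Framework for the lower bounds}\label{S:frame}

From here on all strata have the same law, $Y$ is binary, and every cluster has $n\in\{1,2\}$ units of weight one. We
may truncate $\ph$ to the bounded range of $\Psi_N$. Put $T=2A-1$, $U=2Y-1$ and $W=TU$, and let $\Pm$ be the mean over
sampled units. Densities of signs are taken relative to the uniform law. In every construction $C$ is uniform, and the
unit law has conditional density
\begin{equation}\label{eq:unit}
(1+uT)(1+vU+\theta W)
\end{equation}
for small functions $u,v$ of $C$. Then
\[
g_0=\frac{1+u}2,\qquad Q_0=\frac{1+v+\theta T}2,\qquad \Psi=\theta,\qquad
\varphi_0=\theta+\frac{W-\theta-vT}{1+uT}.
\]
Now write $R=\ph-\por$ and $L=\por-\theta$. The excess risk equals $\E R^2+2\eps\E(RL)$. We bound its average under a
prior, which $\E$ now includes.

Fix a nonzero smooth $B$ with $0\le B\le1$ and support inside the unit cube. Let $B^I$ be its copy on a cube $I$. Put
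$\Xi_j=\sum_I\lambda_IB^I$, where $I$ runs over level $j$ and the $\lambda_I$ are independent fair signs. An $l$th
difference of $\Xi_j$ with step $z$ is $O\{\min(1,|z|j^{1/d})^l\}$. Hence any sum of $j^{-r}\Xi_j$ over distinct levels
has bounded norm of order $rd$. Amplitudes will carry a small constant $c_0$, so that Condition~\ref{cond:sm} holds.

Give $\theta$ the density proportional to $\cos^2\{\pi\theta/(2\eta)\}$ on $[-\eta,\eta]$, with $\eta\le1/8$. Let $S$ be
the score for $\theta$ of the whole sample. Integration by parts, as in the van Trees inequality \citep{GillLevit1995},
gives
\begin{equation}\label{eq:parts}
\E\{G(1-\theta^2)S\}=-\E\{(1-\theta^2)\partial_\theta G\}+O(\|G\|_2/\eta).
\end{equation}
If $G$ does not involve the signs $\lambda_I$, we may also take $S$ to be the score of the mixture over them.

Two consequences will be used. First, $\partial_\theta\varphi_0=1-1/(1+uT)$ has mean zero, so the derivative term
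vanishes for $G=R$. Suppose that a cluster's score $S_1$ satisfies $|ZD-(1-\theta^2)S_1|\le\varrho$. This difference is
centred, and therefore
\begin{equation}\label{eq:A}
\text{excess risk}\ge\|R\|_2^2-\|R\|_2\,O\{\varrho/\sqrt m+1/(\eta m)\}.
\end{equation}

Second, suppose that $uv=0$, so that $W$ has mean $\theta$. Put $G=\ph-\Pm W$, $F=\por-\Pm W$ and
$\bar L=\Pm W-\theta$. Then $G=R+F$ and $RL=RF+G\bar L-F\bar L$. If $|\E(G\bar L)|\le\Upsilon\|G\|_2+O(m^{-2})$,
minimizing over $\|R\|_2$ gives
\begin{equation}\label{eq:B}
\text{excess risk}\ge-2\eps\E(F\bar L)-O(\|F\|_2^2+\eps^2\Upsilon^2+m^{-2}).
\end{equation}

In the next two subsections, the units of a pair share $C$ and have joint density
\begin{equation}\label{eq:pair}
\prod_{i=1}^2(1+uT_i)(1+vU_i+\theta W_i)+y\chi_g+z\chi_Q,
\end{equation}
where $\chi_g=U_1U_2(T_1+T_2)$, $\chi_Q=T_1T_2(U_1+U_2)$, and $y,z$ are small functions of $C$. Each $\chi$ averages to
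zero over either unit, so both marginals are \eqref{eq:unit}. We shall need the identities
\begin{equation}\label{eq:id}
(W_1+W_2)\chi_g=U_1+U_2+\chi_Q,\qquad (W_1+W_2)\chi_Q=T_1+T_2+\chi_g .
\end{equation}

\subsection{The term $K_0$}\label{S:K0}

For each term of $K_0$ take a level $k$ of that order, and let $\eta=k^{-1/4}$. By \eqref{eq:A} it suffices to show
that $\varrho=o(\sqrt{k/m})$ and $\|R\|_2\gtrsim\sqrt k/m$. For the second bound we may reveal $\theta$ to the
estimator.

\emph{The level $k\asymp m^{1/(1+2\gamma)}$.} Put $a=c_0k^{-\gamma}\asymp c_0\sqrt{k/m}$. If $\gamma=\beta$, use single
units with $u=0$ and $v=a\Xi_k$. Then $S_1=D/\{1-(v+\theta T)^2\}$, so $\varrho\lesssim\eta a+a^2$.

If $\gamma=\alpha$, use \eqref{eq:pair} with $v=0$, $u=y=a\Xi_k$ and $z=\theta u$. The difference
$ZD-(1-\theta^2)S_1$ is smooth in $(\theta,u)$ and vanishes at $u=0$. At $\theta=0$, \eqref{eq:id} gives
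\[
S_1=W_1+W_2-u(U_1+U_2)+O(u^2)=ZD+O(u^2).
\]
So again $\varrho\lesssim\eta a+a^2$.

In both cases $\por$ equals a function of $\theta$ and the data plus $\sum_I\lambda_I\Delta_I$, where
\[
\Delta_I=-a\Pm(B^IT)\qquad\text{or}\qquad \Delta_I=-a\Pm\big[B^IT(W-\theta)/\{1-(aB^I)^2\}\big].
\]
The summands are centred, and $k\le m$. Thus $\E\Delta_I^2\asymp a^2/(mk)$ and
$\E\Delta_I^4\lesssim(\E\Delta_I^2)^2$. Given $\theta$ and the data, the signs are independent, with means
$\bar\lambda_I$ say. Pinsker's inequality gives $\E\bar\lambda_I^4\le\E|\bar\lambda_I|\lesssim(ma^2/k)^{1/2}\lesssim c_0$.
By Cauchy--Schwarz, for small $c_0$,
\[
\E R^2\ge\sum_I\E\{\Delta_I^2(1-\bar\lambda_I^2)\}\gtrsim a^2/m\asymp k/m^2 .
\]

\emph{The level $k\asymp m^{2/(1+2\alpha+2\beta)}$.} We may assume $|\alpha-\beta|<1/2$, since otherwise the previous
term dominates. Put $a=c_0k^{-\alpha}$ and $b=c_0k^{-\beta}$. Then $a+b=o(\sqrt{k/m})$ and
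$ab\asymp c_0^2\sqrt k/m$. Use single units with $u=a\Xi_k$ and $v=\sigma b\Xi_k$, where $\sigma$ is one further fair
sign. Then $\varrho\lesssim a+b$ and
\[
\por=\Pm W-\sigma ab\textstyle\int B^2+O_2\{(a+b)/\sqrt m\}.
\]
It remains to show that the two values of $\sigma$ cannot be distinguished.

Condition on $\theta$ and the covariates, and consider a cube with $N$ units. Relative to $u=v=0$, its likelihood is
\[
\prod_i(1+\lambda_Ix_i)\prod_i(1+\sigma\lambda_Iy_i),\qquad x_i=aB^I(C_i)T_i,\quad
y_i=\frac{bB^I(C_i)U_i}{1+\theta W_i}.
\]
Under the reference law the $T_i$ are fair, and $y_i$ is centred given $T_i$. Write the two products as
$X_e+\lambda_IX_o$ and $Y_e+\sigma\lambda_IY_o$. Their product averages over $\lambda_I$ to $X_eY_e+\sigma X_oY_o$. The
arithmetic--geometric mean inequality gives $X_eY_e\ge\exp[-O\{N(a^2+b^2)\}]$. Orthogonality gives
$\E(X_o^2Y_o^2)\le\sinh(Na^2)\sinh(2Nb^2)$. The squared Hellinger distance between $\sigma=\pm1$ on this cube is
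therefore at most
\[
2\E\{X_o^2Y_o^2/(X_eY_e)\}\lesssim N^2a^2b^2\exp[O\{N(a^2+b^2)\}].
\]
The cubes are conditionally independent, and $N$ is binomial with mean $m/k$. Summing and averaging bounds the total
squared distance by $O(m^2a^2b^2/k)=O(c_0^4)$. For small $c_0$, Le Cam's two-point bound gives $\|R\|_2\gtrsim ab$. \qed

\subsection{The term $\Kcl$}\label{S:cl}

Let $\gamma\le1/4$, $\eta=1/8$ and $j_*=(\eps m)^{1/(1-\gamma)}$. Sums below run over $j_0\le j\le j_*$, for a level
$j_0\ge m$ chosen at the end. With $c_1$ small, put
\[
\zeta=c_0\sum j^{-\gamma}\Xi_j,\qquad \omega=\sum\tau_j\Xi_j,\qquad \tau_j=c_1\{j^{1-\gamma}/(\eps m)\}^{1/3}.
\]
The same signs enter both sums, and $\|\omega\|_\infty\lesssim c_1$. In \eqref{eq:pair} take $(v,z)=(\zeta,\omega)$ if
$\gamma=\beta$, and $(u,y)=(\zeta,\omega)$ otherwise. Set the other two functions to zero.

\emph{The oracle's gain.} The cluster mean of $\varphi_0-W$ is $-v(T_1+T_2)/2$ in the first case and
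$-u\sum_i(U_i-\theta T_i)/2+O(u^2)$ in the second. The leading term changes sign when all four signs are reversed. It
is thus uncorrelated with $W_1+W_2$ under the density $p^0=(1+\theta W_1)(1+\theta W_2)$. Computing the contribution
of $\chi$ from \eqref{eq:id}, we get
\[
-m\E(F\bar L)=\tfrac12\E\!\int\zeta\omega+O(j_0^{-2\gamma})
=\tfrac12c_0\Big(\int B^2\Big)\sum\tau_jj^{-\gamma}+O(j_0^{-2\gamma}),
\]
and $m\|F\|_2^2\lesssim j_0^{-2\gamma}$.

\emph{What an estimator can recover.} Given $\theta$ and the covariates, the mixture over signs factorizes over the
cubes of level $j_0$. Let $S_I$ be the mixture score of cube $I$, and let $d_I$ be $(1-\theta^2)S_I$ minus the sum of
$W-\theta$ over its units. The $d_I$ are conditionally independent and centred. Suppose the cube has $N$ clusters.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item If $N=1$, the mixture density and its $\theta$-derivative are within $O(j_0^{-\gamma})$ of those of $p^0$,
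because $\omega$ has prior mean zero. So $|d_I|\lesssim j_0^{-\gamma}$.
\item If $N=2$, with covariates $C$ and $C'$, the same expansion gives
$|d_I|\lesssim j_0^{-\gamma}+|\E_\lambda\omega(C)\omega(C')|$. Since $\tau_j$ grows geometrically,
$\iint\{\E_\lambda\omega(c)\omega(c')\}^2dc\,dc'\le\sum_{j,j'}\tau_j^2\tau_{j'}^2/\max(j,j')\lesssim\sum\tau_j^4/j$.
\item Always $|d_I|\lesssim N$, because $S_I$ is a conditional mean of a sum of $N$ bounded scores. Moreover
$\sum_I\E(N^21\{N\ge3\})\lesssim m^3/j_0^2$.
\end{itemize}
By \eqref{eq:parts}, we may use \eqref{eq:B} with
$m^2\Upsilon^2\lesssim1+mj_0^{-2\gamma}+m^2\sum\tau_j^4/j+m^3/j_0^2$.

Put $\Sigma=(\eps m)^{2/3}\sum j^{(1-4\gamma)/3}$. Then $\eps m\sum\tau_jj^{-\gamma}=c_1\Sigma$, whereas
$(\eps m)^2\sum\tau_j^4/j=c_1^4\Sigma$. For small $c_1$ there is thus a constant $c>0$ with
\[
\Def(\ph)\ge c\Sigma-O(1+mj_0^{-2\gamma}+\eps^2m^3/j_0^2).
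\]

If $\gamma<1/4$, take $j_0$ to be the largest level not exceeding $j_*$. Then
$\Sigma\asymp j_*^{1-2\gamma}=\Kcl$, and the error is $O(1+mj_*^{-2\gamma})$. This proves the bound when $j_*/m$ exceeds
a large constant. Otherwise $\Kcl\lesssim m^{1-2\gamma}\le K_0$, and Section~\ref{S:K0} suffices.

If $\gamma=1/4$, we may assume $\Kcl>m^{2/3}$, since $K_0\ge m^{2/3}$. Then $j_*\ge m^{1.3}$. Take
$j_0\asymp m^{1.2}$. Now $\Sigma\asymp\Kcl$ and the error is $O(m^{0.6})$. This completes the proof of
Theorem~\ref{thm:main}. \qed

\subsection{The lower bound for record-level estimators}\label{S:rec}

A shared covariate would reveal the clusters, so the two units now have independent uniform covariates. Each fold then
resembles a broken sample in the sense of \citet{DeGrootGoel1980}.

\emph{The prior.} Let $j$ be the largest level not exceeding $c_1\Krec$. We may assume that it exists and that
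$j\ge m^{1/(1+2\gamma)}$; otherwise $\Krec\lesssim K_0$ and Section~\ref{S:K0} suffices. Put
\[
a=c_0j^{-\gamma},\qquad \tau=j^{1+\gamma}/(\eps m).
\]
Then $j\le m$, $ma^2\le c_0^2j$ and $\tau\le c_1$. Take $(u,v,\varsigma)=(0,a\Xi_j,T_2)$ if $\gamma=\beta$, and
$(u,v,\varsigma)=(a\Xi_j,0,U_2)$ otherwise. Let $\zeta=\lambda_I\varsigma$, where $I$ is the cube containing $C_2$. The
pair has conditional density
\[
\{1+u(C_1)T_1\}\{1+(\theta_1+\tau\zeta)W_1\}\cdot\{1+u(C_2)T_2\}\{1+2v(C_2)U_2+\theta_2W_2\}.
\]
The parameters $\theta_1,\theta_2$ have independent cosine priors with $\eta=1/8$. Given the parameters, $\zeta$ has
mean $\bar\zeta=0$ in the first case and $\bar\zeta=a\theta_2\int B$ in the second. The unit law is \eqref{eq:unit}
with $\theta=(\theta_1+\tau\bar\zeta+\theta_2)/2$.

Expand $\varphi_0-W$ as in Section~\ref{S:cl}. To order $a$, only the covariance of the second unit's term with $W_1$
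survives. Thus $-m\E(F\bar L)$ equals $\frac14\tau a\int B$ in the first case and
$\frac14\tau a\,\E(1-\theta\theta_2)\int B$ in the second, up to $O(a^2)$. Also $m\|F\|_2^2\lesssim a^2$. We shall show
that for a record-level estimator \eqref{eq:B} applies with
\begin{equation}\label{eq:Ups}
m\Upsilon\lesssim1+a\sqrt m+\tau ma/\sqrt j+\tau^2\sqrt{m/j}.
\end{equation}
Since $\eps\tau ma=c_0j$ and $\eps^2\tau^4m/j\le c_1^2j$, this gives
$\Def(\ph)\ge cc_0j-O(1+c_0^2j+c_1^2j)$. Choosing $c_0$ small, and then $c_1$, proves the lower bound.

\emph{Symmetry.} Index clusters by $i$, and put $x_i=\theta_1+\tau\zeta_i$. Let $\mathcal F$ consist of $\theta_1$,
$\theta_2$ and all the data except the $W_{i1}$. Given $\mathcal F$ and $\lambda$, the $W_{i1}$ are independent signs
with means $x_i$.

The bounded statistic $G$ is unchanged when the first units of a fold are permuted. Given the parameters, the pairs
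$(C_{i1},T_{i1})$ are exchangeable and independent of all the $W_{i1}$ and the second units. Average $G$ over
permutations of these pairs within folds. This preserves $\E(G\bar L)$, does not increase $\|G\|_2$, and makes $G$
symmetric in the $W_{i1}$ of each fold. Hence $\bar G=\E(G\mid\mathcal F,\lambda)$ is a multi-affine function of
$(x_i)$ that is symmetric within folds. It depends on $\lambda$ and $\theta_1$ only through $(x_i)$. Put
$\mathsf g^2=\E(G^2\mid\mathcal F,\lambda)$.

Let $N_{Iv}$ be the sum of $\varsigma_i$ over clusters of fold $v$ with $C_{i2}\in I$. Put $N_I=\sum_vN_{Iv}$ and
$\bar N_I=\sum_v|N_{Iv}|$. Divide the clusters into $2V$ classes, by fold and by the sign $\zeta_i$. By Bernstein's
inequality, outside an event of probability smaller than any power of $m$, each class has at least $m/(4V)$ members
and every $\bar N_I\le\sqrt m$. All quantities below are polynomially bounded, so we may disregard that event in the
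pointwise bounds.

For a set $\mathcal I$ of clusters, let $\partial_{\mathcal I}$ be the mixed derivative in the corresponding $x_i$.
Parseval's identity reads
$\sum_{\mathcal I}(\partial_{\mathcal I}\bar G)^2\prod_{i\in\mathcal I}(1-x_i^2)=\mathsf g^2$. The derivative depends
only on how many members $\mathcal I$ has in each class. For $|\mathcal I|=l\le\sqrt m$, at least $\{m/(8V)\}^l/l!$
sets share those counts. Therefore
\begin{equation}\label{eq:der}
|\partial_{\mathcal I}\bar G|\le\mathsf g\,(16V/m)^{l/2}\sqrt{l!}.
\end{equation}
Within a fold, symmetry gives $\partial_i\bar G-\partial_{i'}\bar G=(x_{i'}-x_i)\partial_{\{i,i'\}}\bar G$. Let $d_v$ be
the mean of $\partial_i\bar G$ over fold $v$. For $i$ in that fold,
\begin{equation}\label{eq:dv}
|d_v|\lesssim\mathsf g/\sqrt m,\qquad |\partial_i\bar G-d_v|\lesssim\mathsf g/m,\qquad
\frac mV\sum_vd_v=\partial_{\theta_1}\bar G .
\end{equation}
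Integration by parts against the prior gives
\begin{equation}\label{eq:th1}
|\E\partial_{\theta_1}\bar G|+|\E(\theta_1^2\partial_{\theta_1}\bar G)|\lesssim\|G\|_2 .
\end{equation}

\emph{Three sums.} Decompose
\[
2m\bar L=\sum_i(W_{i2}-\theta_2)+\sum_i(W_{i1}-x_i)+\tau\sum_i(\zeta_i-\bar\zeta).
\]
The first sum is $1-\theta_2^2$ times the score for $\theta_2$, up to $O_2(a\sqrt m)$. By \eqref{eq:parts}, its product
with $G$ has mean $O\{(1+a\sqrt m)\|G\|_2\}$. For the second sum, the product with $G$ has conditional mean
\[
\sum_i(1-x_i^2)\partial_i\bar G=(1-\theta_1^2-\tau^2)\partial_{\theta_1}\bar G-2\tau\theta_1\sum_i\zeta_i\partial_i\bar G .
\]
The fold totals of $\zeta_i$ are $O_2(\sqrt m+ma)$, so \eqref{eq:dv} and \eqref{eq:th1} give the same bound.

For the third sum, write $\sum_i\zeta_i=\sum_I\lambda_IN_I$. Given $\mathcal F$ the $\lambda_I$ are independent, with
means $\bar\lambda_I$ bounded in absolute value by their log-likelihood ratios. Rosenthal's inequality gives
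$\E\bar\lambda_I^8\lesssim(ma^2/j)^4$ and $\E\bar N_I^8\lesssim(m/j)^4$. Given $\theta_2$ and the covariates, the
variables $\bar\lambda_IN_I$ are independent, and their conditional means sum to $m\bar\zeta+O_2(a\sqrt m)$. Hence
\begin{equation}\label{eq:pred}
\sum_I\bar\lambda_IN_I-m\bar\zeta=O_2(ma/\sqrt j).
\end{equation}

It remains to treat $\sum_I(\lambda_I-\bar\lambda_I)N_I$. Let $\bar G^I$ be $\bar G$ with $\lambda_I$ reversed. By
symmetry, the reversal has the same effect as moving only $|N_{Iv}|$ coordinates in each fold $v$, each by $2\tau$.
Expand in those coordinates. By \eqref{eq:der}, the terms of order $l$ total at most
$\mathsf g\{O(\tau\bar N_I/\sqrt m)\}^l/\sqrt{l!}$. With \eqref{eq:dv}, this gives
\[
\lambda_I(\bar G-\bar G^I)=2\tau\sum_vN_{Iv}d_v+O(\tau\mathsf g\bar N_I^2/m).
\]
Consequently
\begin{align*}
\E\Big\{G\sum_I(\lambda_I-\bar\lambda_I)N_I\Big\}
&=\frac12\sum_I\E\{(1-\bar\lambda_I^2)N_I\lambda_I(\bar G-\bar G^I)\}\\
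&=\tau\sum_v\E\Big\{d_v\sum_I(1-\bar\lambda_I^2)N_IN_{Iv}\Big\}+O\big(\tau\|G\|_2\sqrt{m/j}\big).
\end{align*}
In $\sum_IN_IN_{Iv}$, the diagonal terms $\varsigma_i^2$ total $m/V$. Given the parameters, the remaining terms have
mean $O(m^2a^2/j)$ and variance $O(m^2/j+m^3a^2/j^2)=O(m^2/j)$. The moment bounds give
$\sum_I\bar\lambda_I^2N_IN_{Iv}=O_2(m^2a^2/j)$. By \eqref{eq:dv} and \eqref{eq:th1}, the last display is thus
\[
O\big\{\tau\|G\|_2\big(1+\sqrt{m/j}+m^{3/2}a^2/j\big)\big\}.
\]
Since $m^{3/2}a^2/j\le ma/\sqrt j$, this bound and \eqref{eq:pred} prove \eqref{eq:Ups}. \qed

\subsection{Remaining claims}\label{S:end}

\emph{Theorem~\ref{thm:rec}.} Take zero offsets and average only over the $V$ cyclic relabellings of the given folds.
The estimator is then record-level. The average of $\mh_0$ is still $\mh$, so Lemma~\ref{lem:risk} applies. Here
$\Omega$ is constant, and hence $\E(L\Omega)=0$ and $\Def(\ph)\lesssim k+\eps mk^{-\gamma}$. The choice
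$k\asymp K_0+(\eps m)^{1/(1+\gamma)}$ gives the order $K_0+\Krec$ when $\gamma\le1$.

Now fix $f<1$. The inequality $1/(1+\gamma)\le2/(1+2\alpha+2\beta)$ holds exactly when $\max(\alpha,\beta)\le1/2$, and
in that case the estimator just described attains $K_0$. Otherwise, if $\gamma\le1$, the exponent $1/(1+\gamma)$ of
$\Krec$ exceeds every exponent present in $K_0+\Kcl$. If $\gamma>1$, the exponent of $\Krec$ is $3/(2+4\gamma)$, while
that of $K_0$ is at most $2/(1+4\gamma)$, which is smaller. \qed

\emph{Corollary~\ref{cor:iid}.} Use zero offsets and $k\asymp K_0$. For single units $\E(D\mid A,C)$ is a function of
$C$, and $\E\{\xi_Q(e)\mid C\}=0$. Thus $\ell_Q=0$. For a binary outcome,
\[
\ell_H(H_0)=\cB\{H_0,H_0Q_0(1-Q_0)\}=O(k^{-2\gamma}).
\]
Lemma~\ref{lem:risk} gives the upper bound. When $\beta<\alpha+1/2$, either $|\alpha-\beta|<1/2$ or $\gamma=\beta$. In
both cases Section~\ref{S:K0} obtains the larger term of $K_0$ with single units. \qed

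\emph{Corollary~\ref{cor:fpc}.} By Theorem~\ref{thm:main}, the stated property is equivalent to
$K_0+\Kcl=o(\eps m)$. If $K_0=o(\eps m)$, then $\eps m$ exceeds a positive power of $m$, so also $\Kcl=o(\eps m)$.
Finally, $\eps m\asymp\min(m,M-m)$ and $K_0=o(m)$. \qed

\end{document}
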